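# Full-matrix normalized online learning at the cost of a sparse gradient step

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online algorithm that competes with every linear predictor having bounded outputs, while using $O(s)$ operations in each round and $\tilde O(s(d+\ln\Delta))$ memory. Here inputs have $s$ nonzero features out of $d$, and $\Delta$ is a ratio of scales in the data that no invertible linear map changes. For all convex Lipschitz losses and adaptive adversaries, its expected regret is the minimax rate $O(\sqrt{T(d+\ln\Delta)})$ plus a term polynomial in $d$, $\ln\Delta$ and $\ln T$.

## 1 Introduction

Features can be normalized one at a time or jointly. Rescaling them one at a time is cheap and removes the effect of units. It does not help when the signal is a small difference between large features, such as two prices or two timestamps. Whitening handles that case, but it stores a $d\times d$ matrix and makes sparse examples dense.

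Online learning faces the same choice. Diagonal methods touch only the nonzero features of an example. Full-matrix methods tolerate correlated features but need quadratic time and memory. We show that, at long horizons, the full-matrix guarantee is available at the per-round cost of a diagonal method.

### 1.1 Adversarial Mixing

Ross, Mineiro and Langford [2013] introduced an adversary that hides a positive definite scaling matrix, and proposed competing with all predictors whose outputs are bounded by $C$. Their main theorem (Theorem 2) covers diagonal matrices. Against the *diagonal class* $\{w:\sum_i|w_i|\max_t|x_{ti}|\le C\}$ it gives

$$R_T\le C\sum_{i=1}^d\frac{\sqrt{\sum_t g_{ti}^2}}{\max_t|x_{ti}|}\cdot\frac{1+6\Delta_i+\Delta_i^2}{2\sqrt2}.$$

Here $g_{ti}$ is a gradient coordinate, and $\Delta_i$ is the largest magnitude of feature $i$ divided by its first nonzero magnitude.

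Later diagonal methods remove the polynomial dependence on $\Delta_i$ [Kotłowski, 2017, Kempka et al., 2019, Mhammedi and Koolen, 2020]. Up to logarithms their regret is $\sum_i|w_i|(\sum_tx_{ti}^2)^{1/2}$, or its analogue with gradients. Mixing features defeats these bounds. If $x_t=(\Lambda\epsilon_t,\Lambda\epsilon_t+\epsilon_t')$ for signs $\epsilon_t,\epsilon'_t$, then $w=(-1,1)$ predicts $\pm1$, yet the bound is of order $\Lambda\sqrt T$.

Full-matrix methods depend only logarithmically on such conditioning [Luo et al., 2016, Kotłowski, 2017, Cutkosky, 2020, Mhammedi and Koolen, 2020]. They use at least $d^2$ memory and $d^2$ time per round, as does the recent online Newton step of Bai et al. [2026]. The sketched methods of Luo et al. [2016] have sparse updates, but their guarantee requires the spectrum outside the sketch to be small.

One could instead spread each expensive update over a block of $B$ rounds. This multiplies the regret by $\sqrt B$, because the adversary can repeat one example throughout a block.

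### 1.2 Contributions

We make the price of blocking additive. Let $K=d+\ln\Delta$, with $\Delta$ defined in Section 4.1. Theorem 1 gives expected regret

$$O(\sqrt{TK})+\tilde O(d^2K^3)$$

against all bounded predictors, with $O(s)$ operations in every round and $\tilde O(sK)$ memory. The time bound is worst case, involves no amortization, and does not depend on the dimension. No smoothness or spectral decay is assumed.

Theorem 2 shows that the leading term is optimal up to a constant, whatever computation is allowed. Corollary 1 gives a bound logarithmic in the original ratios $\Delta_i$. Corollary 2 removes all scale ratios when the inputs arrive in random order.

The method has two parts. Rare, amplified corrections to the prediction repay the cost of stale weights. When a correction crosses a kink in the loss and does harm, the kink certifies curvature, which we use to shrink later corrections.

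Several tools are borrowed:

- The anchor rule is the streaming coreset of Woodruff and Yasuda [2022].
- Online row sampling is due to Cohen et al. [2016]. Jiang et al. [2023] apply it to inputs augmented with labels, and Goranci et al. [2026] analyze it for adaptive streams.
- Estimating inner products with random signs goes back to Alon et al. [1996]. Spielman and Srivastava [2008] combine it with linear solves.
- Our extension of the loss outside $[-C,C]$ follows Cutkosky and Orabona [2018].

## 2 Notation

Each input $x_t\in\mathbb R^d$ has $\operatorname{nnz}(x_t)\le s$ nonzero entries, where $s\ge1$. Each loss $\ell_t$ is convex on $[-C,C]$, with a chosen subgradient satisfying $|\ell_t'|\le L$. The learner knows $C$, $L$ and $T\ge2$. We rescale so that $C=L=1$; in general every regret bound is multiplied by $LC$.

Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and put

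$$f_t(y)=\ell_t(\operatorname{clip}y)+|y-\operatorname{clip}y|.$$

This function is convex on $\mathbb R$. Its subgradient $f_t'$ is $\ell_t'$ on $[-1,1]$ and $\operatorname{sign}(y)$ elsewhere.

For $N\succeq0$ with pseudoinverse $N^+$, let $\|v\|_{N^+}^2=v^\top N^+v$ if $v\in\operatorname{range}N$, and $\infty$ otherwise. Thus $\|v\|^2_{N^+}\le\tau$ exactly when $vv^\top\preceq\tau N$.

We set $q=\lceil8\ln T\rceil$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides powers of $\ln T$. Time counts exact real operations and coin tosses, and memory counts stored numbers.

## 3 The algorithm

The learner keeps a vector $h$, initially zero, and a list of *rows* $(v,c,\omega)$, initially empty. In a row, $v$ is a past input, $c\in[-1,1]$ is a target and $\omega>0$ is a weight. Each row is either an *anchor* or a *curvature row*. With $e$ the last unit vector of $\mathbb R^{d+1}$, define

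$$H=\sum_{\text{anchors}}vv^\top,\qquad A=\sum_{\text{rows}}\omega vv^\top,\qquad M=ee^\top+\sum_{\text{rows}}\omega\,(v,-c)(v,-c)^\top,$$

$$Q(w)=h^\top w+\frac12\sum_{\text{rows}}\omega\,(w^\top v-c)^2 .$$

These matrices are never formed. Rounds are grouped into blocks of length $B$. Algorithm 1 predicts during block $k$ while Algorithm 2 processes block $k-1$.

---

**Algorithm 1** Predict(block $k$)

1. Take $\mu,\xi_1,\dots,\xi_q$ from the processing of block $k-2$ (all zero if $k\le2$). Set $G=0$, $\zeta=0$, $j=1$.
2. For each round $t$ of the block, observe $x_t$.
   - (a) Set $m=\mu^\top x_t$. If $j<q$, make the round a *probe* with probability $1/B$.
   - (b) Set $a=-40(B-1)\,\zeta\,\xi_j^\top x_t$ on a probe, and $a=0$ otherwise. Predict $\hat y_t=\operatorname{clip}(m+a)$.
   - (c) Set $g=\frac12(f_t'(m)+f_t'(m+a))$ and $\kappa=\frac12|f_t'(m+a)-f_t'(m)|$.
   - (d) On a probe, record $(x_t,\operatorname{clip}m,\kappa)$, increase $j$ by one, and set $\zeta=0$.
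   - (e) Update $G\leftarrow G+gx_t$ and $\zeta\leftarrow\zeta+g\,\xi_j^\top x_t$.
   - (f) If $k>1$, do a $1/B$ share of the work of Algorithm 2 on block $k-1$.

---

**Algorithm 2** Process(block $k$)

1. If block $k-1$ added no row and $\|G\|_{H^+}\le B$, *accept* the block and set $h\leftarrow h+G$.
2. For each record $(x,c,\kappa)$, in order:
   - (a) If $\|x\|_{H^+}>1$, add the anchor $(x,0,\lambda_i)$. The $i$-th anchor has weight $\lambda_i=B^2+\sqrt{T/i}$.
   - (b) Otherwise let $\tau=\|(x,-c)\|^2_{M^+}$. If $\tau\ge1/T$, then with probability $p=\min\{1,q\kappa\tau\}$ add the curvature row $(x,c,\kappa/(32p))$.
3. Let $\mu=A^+(\sum_{\text{rows}}\omega cv-h)$, which minimizes $Q$.
4. For $j\le q$ let $\xi_j=A^+\sum_{\text{rows}}\pm\sqrt\omega\,v$, with fresh independent uniform signs.

---

The anchors form an online estimate of an ellipsoid enclosing the data. Most inputs are never checked against it, so step 1 of Algorithm 2 discards any block whose gradient sum is too large.

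The vectors $\xi_j$ have covariance $A^+$. Hence $\zeta\,\xi_j^\top x_t$ estimates how a full-matrix step on the recent gradients would change the prediction. Each $\xi_j$ enters at most one prediction, so the adversary learns nothing about it until it has been discarded.

## 4 The Full-Matrix Adversary Setting

Each round proceeds as follows.

1. The adversary, knowing all earlier predictions, chooses $x_t$ and $\ell_t$ and reveals $x_t$.
2. The learner predicts $\hat y_t\in[-1,1]$ using private randomness.
3. The learner incurs $\ell_t(\hat y_t)$ and may evaluate $\ell_t'$ at two points.

We place no bound on the size of the inputs. In particular they may satisfy $\|S^{1/2}x_t\|_p\le1$ for any hidden positive definite $S$ and any $p$.

### 4.1 Competing against All Bounded Predictors

Let $\mathcal W=\{w:|w^\top x_t|\le1\text{ for all }t\le T\}$ and

$$R_T=\sup_{w\in\mathcal W}\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(w^\top x_t)\big).$$

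By Hölder's inequality, $\mathcal W$ contains the dual-norm ball of every scaling consistent with the data. Expectations are taken outside this supremum.

Let $\mathcal E$ be the origin-centered ellipsoid of least volume that contains the inputs, with volume measured within their span. For a basis $b$ of that span, let $\mathcal E_b=\{\sum_i\alpha_ib_i:\|\alpha\|_2\le1\}$. Define

$$\Delta=\max_b\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathcal E_b}\ge1,\qquad K=d+\ln\Delta,$$

where $b$ ranges over bases consisting of inputs. If all inputs vanish, put $\Delta=1$.

Invertible linear maps preserve $\Delta$. In the example of Section 1.1, $\Delta=1$ for every $\Lambda$. For integer features of magnitude at most $X$, Gram determinants of bases are at least one, so $\ln\Delta\le d\ln(X\sqrt s)$.

## 5 Analysis

We first bound the cost of one probe, then bound the regret by the number of rows, and finally count the rows. Proofs are in the appendix.

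Let $n$ and $n'$ be the numbers of anchors and curvature rows once every block has been processed. We assume $B\le T$. For larger $B$ there is no background work, and our regret bounds follow from $R_T\le2T$.

### 5.1 The Cost of a Probe

**Lemma 1.** *In any round, let $c=\operatorname{clip}m$ and $g^0=f_t'(m)$. Then $gm\ge-1$, and for all $u\in[-1,1]$,*

$$\ell_t(\hat y_t)-\ell_t(u)\le g(m-u)-\frac\kappa2(u-c)^2+g^0a+2\kappa|a|.$$

The term $g^0a$ is linear in the correction, so only its mean matters. The term $2\kappa|a|$ is the harm done by noise. It comes with a negative quadratic term, which pays for the curvature rows.

### 5.2 Regret for a Given Number of Rows

**Lemma 2.** $\ \mathbb ER_T=O\big(\mathbb E[\sqrt{Tn}+B^2(1+n+n')]\big)$.

The block length does not multiply $\sqrt T$. We can therefore make blocks long enough to absorb all the linear algebra.

### 5.3 Counting Rows

#### 5.3.1 Adversarial Order

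**Lemma 3.** *On every run, $n\le7K$ and $n'=O((n+1)\ln^2T)$.*

**Theorem 1.** *For every integer $B\ge1$ and every adaptive adversary,*

$$\mathbb ER_T=O\Big(\mathbb E\big[\sqrt{TK}+B^2K\ln^2T\big]\Big).$$

*On every run the algorithm stores $O(sK\ln^2T)$ numbers. After an initialization costing $O(d\ln T)$, round $t$ takes*

$$O\Big(1+\operatorname{nnz}(x_t)+\frac{sdK\ln^3T}{B}\Big)$$

*operations. In particular, if $K\le\bar K$ and $B=\lceil d\bar K\ln^3T\rceil$, then every round takes $O(s)$ operations and*

$$\mathbb ER_T=O\big(\sqrt{T\bar K}+d^2\bar K^3\ln^8T\big).$$

The regret bound is invariant under all invertible linear maps. Dividing each feature by its first nonzero magnitude also makes the predictions invariant to units, without changing the bound.

We can express the guarantee through the ratios $\Delta_i$ of Ross et al. Let $t_i$ be the first round in which feature $i$ is nonzero. Features that never occur have $\Delta_i=1$ and impose no constraint below.

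**Corollary 1.** *Suppose round $t_i$ also adds $x_{t_i,i}e_i$ as an anchor, ahead of any record from that round. Then Theorem 1 holds with*

$$K=\sum_{i=1}^d\big(1+\ln(\sqrt d\,\Delta_i)\big)$$

*against all $w\in\mathcal W$ such that $|w_ix_{t_i,i}|\le1$ for every $i$.*

This class contains the diagonal class. The leading term is $O(\sqrt{T\sum_i\ln(2d\Delta_i)})$, whereas the bound of Ross et al. can be of order $\sqrt T\sum_i\Delta_i^2$.

On the diagonal class itself, the later diagonal methods can do better. Their worst-case guarantees can be kept: run one on the losses $f_t$, clip its output, and combine it with ours by exponential weights. This adds $O(\sqrt T)$ regret.

#### 5.3.2 Random Order

For exchangeable data, Ross et al. replace $\Delta_i$ by the ratio of a maximum to a quantile. Our algorithm needs no such ratio.

**Corollary 2.** *Suppose the inputs are exchangeable and independent of the learner's randomness. The losses may still be adaptive. Then $\mathbb En=O(d\ln T)$ and*

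$$\mathbb ER_T=O\big(\sqrt{dT\ln T}+B^2d\ln^3T\big).$$

*The time and memory bounds of Theorem 1 hold with $d+n$ in place of $K$.*

### 5.4 A Matching Lower Bound

**Theorem 2.** *Let $d\ge2$ and $\bar\Delta\ge1$. For every learner there is an adversary with $2$-sparse inputs and $\Delta\le\bar\Delta$ such that*

$$\mathbb ER_T=\Omega\Big(\min\big\{T,\sqrt{T(d+\ln\bar\Delta)}\big\}\Big).$$

The $\sqrt{dT}$ part is due to Luo et al. [2016]. The other part quantifies the two-dimensional obstruction found by Kotłowski [2017] and Chen et al. [2026], using the repetition argument of Ben-David et al. [2009].

## 6 Summary

A learner can match the optimal regret against the full-matrix scaling adversary, up to a term polylogarithmic in $T$, while spending $O(s)$ operations in every round. On sparse data it also avoids quadratic memory.

The result is theoretical, and we report no experiments. At $O(s)$ time per round, the additive term dominates until $T$ is about $d^4K^5$. The algorithm is randomized, knows $T$ and $L$, and uses exact arithmetic. Unlike the theorem of Ross et al., our bound does not shrink with the observed gradients.

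## Appendix

### A.1 Proof of Lemma 1

Write $f=f_t$ and $g^1=f'(m+a)$. Convexity gives

$$f(m+a)-f(u)\le g^1a+g^1(m-u).$$

Splitting the difference at $m$ gives

$$f(m+a)-f(u)\le g^1a+g^0(m-u).$$

The smaller right side equals $g^1a+g(m-u)-\kappa|m-u|$. The claimed inequality follows from $\ell_t(\hat y_t)\le f(m+a)$, $g^1a\le g^0a+2\kappa|a|$, and $|m-u|\ge|c-u|\ge(c-u)^2/2$.

If $|m|\le1$ then $gm\ge-1$. Otherwise $g^0=\operatorname{sign}m$, so $gm\ge0$. ∎

### A.2 One-sided row sampling

We need only an upper bound for adaptive row sampling, and prove it for completeness. See Goranci et al. [2026] for two-sided approximation.

**Lemma 4.** *Start from $M=U=0$ and run at most $N$ steps. In each step an adversary, knowing the past, chooses $z$, $\kappa>0$ and $p\in(0,1]$ with $p\ge\min\{1,q\kappa\|z\|^2_{M^+}\}$. We add $\kappa zz^\top$ to $U$, and with probability $p$ we add $\frac{\kappa}{32p}zz^\top$ to $M$. Then $M\preceq U$ at the end, except with probability $2N^2e^{-q/2}$.*

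*Proof.* Start $U$ at $\varepsilon I$ instead. Put $X=U^{-1/2}MU^{-1/2}$ and $\Phi=\operatorname{tr}(e^{qX}-I)$, and stop once $X\not\preceq I$. The eigenvalues of $X$ are the min-max values of the quotient $y^\top My/y^\top Uy$. We show that each step raises $\Phi$ by at most $Ne^{q/2}$ in expectation.

Suppose $p\ge1/2$. The numerator of the quotient grows by at most $1/16$ of the growth of its denominator. Each new eigenvalue is therefore at most the larger of its old value and $1/16$. At most $N$ eigenvalues are nonzero, which gives the claim.

Suppose $p<1/2$, and put $y=U^{-1/2}z$. Since $M\preceq U$, we have $q\kappa\|y\|_2^2\le p$. If $z$ is kept, the new eigenvalues are at most those of $X+\frac\kappa{32p}yy^\top$. If it is not, Sherman–Morrison shows that they are those of

$$X-\kappa'X^{1/2}yy^\top X^{1/2},\qquad\kappa'=\frac{\kappa}{1+\kappa\|y\|_2^2}\ge\frac\kappa2 .$$

For $\|v\|_2\le1$ we have $e^{vv^\top}\preceq I+2vv^\top$ and $e^{-vv^\top}\preceq I-\frac12vv^\top$. The Golden–Thompson inequality states that $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$ for symmetric $Y,Z$. Together these bound the expected increase by

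$$\frac{q\kappa}{16}\,y^\top e^{qX}y-\frac{q\kappa}8\,y^\top Xe^{qX}y=\frac{q\kappa}{16}\,y^\top(I-2X)e^{qX}y\le e^{q/2}.$$

On stopping, $\Phi\ge e^q-1\ge e^q/2$. Apply Markov's inequality and let $\varepsilon\downarrow0$. ∎

### A.3 Proof of Lemma 2

**Preliminaries.** Give each block an unlimited supply of vectors $\xi_j$ and drop the condition $j<q$. This changes the run only if some block has $q$ successful probe coins, an event of probability at most $T/q!\le2T^{-4}$. The random quantities on both sides of the lemma are always $O(T^3)$ in magnitude. It therefore suffices to analyze the modified algorithm.

A subscript $k$ on $A,H,Q$ denotes the value after block $k$ is processed, with the empty state for $k\le0$. Let $\nu_k$ be the minimizer of $Q_k$ computed in step 3. Block $k$ uses $\mu_k=\nu_{k-2}$ and has gradient sum $G_k$. For vectors belonging to block $k$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $A_{k-2}^+$.

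Whether a round produces a row depends only on the records and sampling coins up to that round. We may thus regard each sampling coin as tossed in the round of its record.

Let $\mathbb E_t$ condition on the inputs and losses through round $t$, the coins of earlier rounds, and the vectors $\xi_j$ used in step 2(b) of earlier probes. The current vector $\xi$ has so far affected only $\zeta$, and no prediction, gradient or row. Under $\mathbb E_t$, this vector and the current probe coin are therefore independent and have their original distributions.

A sum of independent weighted signs has fourth moment at most three times its squared variance. With Cauchy–Schwarz this gives, for $v,v'\in\operatorname{range}A_{k-2}$ fixed by the conditioning,

$$\mathbb E_t[(\xi^\top v)(\xi^\top v')]=\langle v,v'\rangle,\qquad\mathbb E_t[(\xi^\top v)^2(\xi^\top v')^2]\le3\|v\|^2\|v'\|^2.\tag{1}$$

**Step 1: regular rounds.** Call round $t$ of block $k$ *regular* if both conditions hold:

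- (i) No round of block $k-1$, and no earlier round of block $k$, produced a row.
- (ii) Every input $x$ of block $k$, up to and including $x_t$, has $\|x\|_{H_{k-2}^+}\le1$.

Regularity is known under $\mathbb E_t$, and the regular rounds form a prefix of each block. Call a block regular if all its rounds are. Regular blocks are accepted, by the triangle inequality.

Every anchor has weight at least $\max\{B^2,\sqrt{T/n}\}$. Hence

$$\|x_t\|^2\le\min\{B^{-2},\sqrt{n/T}\}\ \text{ for regular }t,\qquad\|G_k\|^2\le1\ \text{ for accepted }k.\tag{2}$$

Let $I$ be the number of irregular blocks, and consider the first irregular round of each. Condition (i) fails there for at most $2(n+n')$ blocks. In every other case the round has $\|x_t\|_{H^+}>1$ for the current $H$, so it produces an anchor with conditional probability $1/B$. Therefore

$$\mathbb EI\le2\,\mathbb E(n+n')+B\,\mathbb En.\tag{3}$$

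**Step 2: splitting the regret.** Fix $w\in\mathcal W$ and put $u_t=w^\top x_t$. Let $\chi_t$ indicate that round $t$ lies in an irregular block. We claim that the regret against $w$ is at most $S_1(w)+S_2+S_3+6BI$, where

$$S_1(w)=\sum_{k\text{ accepted}}(\mu_k-w)^\top G_k-\frac12\sum_{t=1}^T\kappa_t(u_t-c_t)^2,$$

$$S_2=\sum_{t\text{ regular}}g_t^0a_t,\qquad S_3=\sum_{t\text{ regular}}(2\kappa_t+\chi_t)|a_t|.$$

For a regular round of an accepted block, this is Lemma 1. Every other round lies in an irregular block and has regret at most $2$. Its contribution to the bound, including an allowance of $6$, is at least $2$. This is because $g_t(m_t-u_t)\ge-2$, $\frac12\kappa_t(u_t-c_t)^2\le2$, and $g_t^0a_t+|a_t|\ge0$.

**Step 3: the gain from probes.** Cut the regular prefix of each block into *segments*, starting a new one at each probe. Let $\Gamma$ be the sum over all segments of $\|\sum_{t\in\text{segment}}g_tx_t\|^2$.

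Let $Z_t$ be the gradient sum of the open segment just before a regular round $t$, so that $\zeta=\xi^\top Z_t$. A probe closes that segment, which gives

$$\frac1B\,\mathbb E\sum_{t\text{ regular}}\|Z_t\|^2\le\mathbb E\Gamma.\tag{4}$$

Now build $\Gamma$ one regular round at a time. A probe adds at most $\|x_t\|^2$. Any other round adds at most $2g_t^0\langle Z_t,x_t\rangle+\|x_t\|^2$. So the expected increment is at most

$$2(1-1/B)\,g_t^0\langle Z_t,x_t\rangle+\|x_t\|^2 .$$

By (1), $\mathbb E_t[g_t^0a_t]=-40(1-1/B)\,g_t^0\langle Z_t,x_t\rangle$. Summing over regular rounds and using (2),

$$\mathbb ES_2\le20\,\mathbb E\sqrt{Tn}-20\,\mathbb E\Gamma.\tag{5}$$

**Step 4: the cost of stale weights.** Adding a row adds a nonnegative function to $Q$, so it cannot lower $\min Q$. If block $k$ is accepted, then $A_{k-1}=A_{k-2}$, and completing the square gives

$$\min Q_k\ge\min Q_{k-1}+\nu_{k-1}^\top G_k-\tfrac12\|G_k\|^2.$$

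For such a block, $(\mu_k-\nu_{k-1})^\top G_k$ is zero unless block $k-1$ was also accepted. In that case the two blocks use the same norm, and the term equals $\langle G_{k-1},G_k\rangle\le\frac12\|G_{k-1}\|^2+\frac12\|G_k\|^2$. Sum over blocks and bound the final $\min Q$ by $Q(w)$:

$$\sum_{k\text{ accepted}}(\mu_k-w)^\top G_k\le\frac12\sum_{\text{rows}}\omega(w^\top v-c)^2+\frac32\sum_{k\text{ accepted}}\|G_k\|^2.\tag{6}$$

For the first sum on the right, apply Lemma 4 with $N=3T$. Treat $e$ and the anchors as steps with $p=1$ and $\kappa$ equal to $32$ times their weight. When $M\preceq U$, evaluating both forms at $(w,1)$ gives, for all $w\in\mathcal W$ at once,

$$\sum_{\text{rows}}\omega(w^\top v-c)^2\le32\Big(1+\sum_{i\le n}\lambda_i\Big)+\sum_t\kappa_t(u_t-c_t)^2.$$

This fails with probability at most $18T^{-2}$. A curvature row has weight $\max\{\kappa/32,1/(32q\tau)\}\le T$, so even then the excess is at most $4T^2$. Also $\sum_{i\le n}\lambda_i\le B^2n+2\sqrt{Tn}$.

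For the second sum in (6), irregular blocks contribute at most $I$, by (2). Let the regular prefix of a block have segment sums $Y_1,\dots,Y_J$. Cauchy–Schwarz gives

$$\Big\|\sum_jY_j\Big\|^2\le2\sum_j2^{J-j}\|Y_j\|^2.$$

When a probe closes segment $j$, the vector $Y_j$ is already fixed. Moreover $J-j\le1+N'$, where $N'$ counts the later probes of the block. Those use fresh coins, so $2^{N'}$ has conditional mean at most $(1+1/B)^B<2.72$. The right side therefore has expectation at most $11\,\mathbb E\sum_j\|Y_j\|^2$. Altogether,

$$\mathbb E\sup_wS_1(w)\le O\big(\mathbb E[1+B^2n+\sqrt{Tn}+I]\big)+16.5\,\mathbb E\Gamma.\tag{7}$$

**Step 5: the cost of noise.** Put $\beta=4800B^2$. For regular $t$ let $D_t=a_t^2/(\beta\|x_t\|^2)$, with $D_t=0$ if $x_t=0$. By (1), $\mathbb E_tD_t\le\|Z_t\|^2/B$. So (4) gives $\mathbb E\sum_tD_t\le\mathbb E\Gamma$. The AM–GM inequality and (2) give

$$2\kappa_t|a_t|\le\beta\kappa_t\|x_t\|^2+D_t,\qquad|a_t|\le\tfrac14\beta\|x_t\|^2+D_t\le1200+D_t.$$

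Only probes have $\kappa_t\ne0$. A regular probe is processed while the upper left block of $M$ is still $A_{k-2}$, so its $\tau$ is at least $\|x_t\|^2$. Let $p_t$ be the probability that it becomes a curvature row. Then $\kappa_t\|x_t\|^2\le p_t+1/T$, and hence

$$\mathbb ES_3\le\beta(\mathbb En'+1)+1200B\,\mathbb EI+2\,\mathbb E\Gamma.\tag{8}$$

Add (5), (7), (8) and $6B\,\mathbb EI$. The coefficient of $\mathbb E\Gamma$ is $-1.5$, so that term can be dropped. Substituting (3) proves the lemma. ∎

### A.4 Proof of Lemma 3

**Anchors.** Take the anchors that lie outside the span of the earlier ones. Extend them by inputs to a basis $b_1,\dots,b_r$ of the input span, and use coordinates in which this basis is standard.

Start from $I_r=\sum_jb_jb_j^\top$ and add the outer products of the remaining anchors in order. Let $Y$ be the result, and let $N\ge n$ count all the outer products in it. Before each addition, the matrix is the direct sum of the current $H$ and an identity. By the anchor rule, each addition at least doubles the determinant.

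Write $\mathcal E=\{v:v^\top\Sigma^{-1}v\le1\}$. Then $\det\Sigma\le\Delta^2$ and $\operatorname{tr}(\Sigma^{-1}Y)\le N$. By AM–GM,

$$2^{N-r}\le\det Y\le\Delta^2(N/r)^r\le\Delta^2\exp(0.37N).$$

Thus $n\le N\le7(r+\ln\Delta)\le7K$.

**Curvature rows.** Let $P=H\oplus1$. Each curvature row has $\|(v,-c)\|_{P^+}^2\le2$ and weight at most $T$, and there are at most $T$ of them. Anchor weights lie in $[1,2T^2]$. So at all times $P\preceq M\preceq\Lambda P$, where $\Lambda=4T^2$.

Consider $\ln\det(M+\varepsilon I)-\ln\det(P+\varepsilon I)$. It starts at zero. It ends at most at $(n+1)\ln\Lambda$, since $\operatorname{rank}P\le n+1$. An anchor $z=(v,0)$ of weight $\lambda$ changes it by

$$\ln\frac{1+\lambda z^\top(M+\varepsilon I)^{-1}z}{1+z^\top(P+\varepsilon I)^{-1}z}\ge-\ln\Lambda.$$

As $\varepsilon\downarrow0$, the change due to a curvature row tends to $\ln(1+\omega\tau)$. This is at least $1/(64q)$, because $\omega\tau\ge1/(32q)$. Hence $n'\le64q(2n+1)\ln\Lambda$. ∎

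### A.5 Proof of Theorem 1

The regret bound follows from Lemmas 2 and 3.

Steps 2(a)–(e) of Algorithm 1 take $O(1+\operatorname{nnz}(x_t))$ operations. We keep two copies of the vectors and records of a block and swap pointers between blocks. The background task clears the idle copy.

Multiplying a vector by $H$, $A$ or $M$ from the list of rows costs $O(d+s(n+n'))$. On a consistent positive semidefinite system, conjugate gradients started at zero returns the minimum-norm solution in at most as many iterations as the rank [Hestenes and Stiefel, 1952]. It stores only $O(1)$ vectors. For any of our three matrices $N$, solving $N^2u=Ny$ gives $u=N^+y$, and $y$ lies in the range of $N$ exactly when $Nu=y$.

Algorithm 2 needs $O(q)$ such solves. By Lemma 3 it takes $O(sdK\ln^3T)$ operations. A bound of this order is known when the task starts, from the sizes of the stored rows and records, so the work can be divided evenly among $B$ rounds.

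The memory is $O(dq+s(n+n'))=O(sK\ln^2T)$. ∎

### A.6 Proof of Corollary 1

The extra anchors lie outside the span of the earlier anchors, and every comparator in the stated class is bounded by one on them. A round with a new feature is irregular and always produces an anchor, so (3) still holds. If $d\le T$, Lemma 4 is applied to at most $3T$ steps, and the proof of Lemma 2 is unchanged. If $d>T$, the regret bound is trivial.

In the proof of Lemma 3, take the extra anchors as the basis. In these coordinates all anchors lie in the box $\prod_i[-\Delta_i,\Delta_i]$, taken over the features that occur. The box lies in the ellipsoid with semi-axes $\sqrt d\,\Delta_i$. Using that ellipsoid for $\mathcal E$ gives $n\le7K$ with the stated $K$. The bound on $n'$ and the resource bounds follow as before. ∎

### A.7 Proof of Corollary 2

Condition on the probe times, which are independent of the inputs. The probed inputs $x'_1,x'_2,\dots$ are exchangeable. Put $V_j=\sum_{i\le j}x_i'x_i'^\top$ and $\sigma_j=x_j'^\top V_j^+x_j'$. By symmetry, as in Cohen et al. [2016],

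$$\mathbb E\sigma_j=\mathbb E[\operatorname{rank}V_j]/j\le d/j.$$

Fix a run and take $\varepsilon$ small. The potential $\ln\det(V_j+\varepsilon I)-\ln\det(H+\varepsilon I)$ starts at zero and stays nonnegative, because $H\preceq V_j$. Before probe $j$ is processed, let

$$\alpha=x_j'^\top(V_{j-1}+\varepsilon I)^{-1}x_j',\qquad\alpha'=x_j'^\top(H+\varepsilon I)^{-1}x'_j .$$

Then $\alpha\le\alpha'$ and $\alpha/(1+\alpha)\le\sigma_j$. In particular, $\ln(1+\alpha)\le2\sigma_j$ whenever $\alpha\le1$.

If the probe is not an anchor, then $\alpha\le\alpha'\le1$ and the potential rises by at most $2\sigma_j$.

If it is an anchor, then $\alpha'>1$ and the change is $\ln(1+\alpha)-\ln(1+\alpha')$. For $\alpha\le1$ this is at most $2\sigma_j-\ln2$. For $\alpha>1$ it is nonpositive while $\sigma_j>1/2$, so the same bound holds.

Thus $n\ln2\le2\sum_j\sigma_j$, and $\mathbb En=O(d\ln T)$. The regret bound follows from Lemma 2, the bound on $n'$, and Jensen's inequality. The resource bounds in Section A.5 use $K$ only to bound $d+n$. ∎

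### A.8 Proof of Theorem 2

Use $k\le T$ phases of $\lfloor T/k\rfloor$ rounds each, with zero inputs and losses in any leftover rounds. Within the phases let $\ell_t(y)=-\epsilon_ty$ for independent uniform signs $\epsilon_t$. Every learner has expected loss zero.

Let $Y_i$ be the sum of the signs in phase $i$, and let $\sigma_i\in\{\pm1\}$ be its sign. Hölder's inequality and the fourth-moment bound give $\mathbb E|Y_i|\ge\sqrt{T/(6k)}$.

First take $k=\min\{d,T\}$ and use the input $e_i$ in phase $i$. Then $\Delta=1$, and $w=\sum_i\sigma_ie_i$ gives $\mathbb ER_T\ge\sqrt{kT/6}$.

Next suppose $\bar\Delta\ge9$ and take $k=\min\{T,\lfloor\log_9\bar\Delta\rfloor\}$. Put $\theta_i=\sum_{l\le i}\sigma_l3^{-l}$. In phase $i$ use

$$x^{(i)}=\tfrac23\,3^i\,(-\theta_{i-1},1),$$

padded with zeros. For $w=(1,\theta_k)$,

$$\sigma_i\,w^\top x^{(i)}=\tfrac23\,\sigma_i\sum_{l=i}^k\sigma_l3^{i-l}\in[\tfrac13,1].$$

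So $w\in\mathcal W$ and $\mathbb ER_T\ge\frac13\sqrt{kT/6}$.

All these inputs have Euclidean norm at most $3^k$. For $i<j$ we have $|\theta_{j-1}-\theta_{i-1}|\ge3^{-i}/2$, so $|\det(x^{(i)},x^{(j)})|\ge\frac29\,3^j\ge1$. Hence $\Delta\le9^k\le\bar\Delta$. The better of the two constructions proves the theorem. ∎
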